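# Many Correlated Proxies: A Cube Law and a Correlation Threshold for Reward Hacking in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy reward that correlates with the true reward under a reference policy can be trusted only near that policy: Laidlaw, Singhal, and Dragan bound its error by a multiple of $\sqrt{\chi^2}$. We ask how far this guarantee can be improved by adaptively choosing new reference policies and receiving, for each, a proxy with correlation at least $r$. For a single-state bandit with $N$ actions and any fixed $r\in(0,1)$, we show that $N^{1/3+o(1)}$ proxies are necessary and sufficient, in the worst case, to come within one standard deviation of the best true reward. In effect, $T$ proxies divide $\chi^2$ by $T^3$. Our algorithm is deterministic and never observes a true reward. Its cost remains $N^{1/3+o(1)}$ for $r\gg\log\log N/\sqrt{\log N}$, whereas every algorithm needs $\Omega(N/\log^2N)$ proxies once $r\le c/\sqrt{\log N}$. For fixed $r$, we also show that $\Theta(N)$ proxies are needed if no reference policy may be worse than the initial one. If correlation is pooled over many states, even a number of proxies exponential in the ratio of states to actions gains only a constant factor over a single proxy.

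## 1 Introduction

Reward functions are usually designed or learned with a particular distribution of behavior in mind, and optimization pushes a policy away from that distribution. Laidlaw et al. (2025) formalize this by requiring a proxy to be *correlated* with the true reward under a *reference policy*. They show that $\chi^2$ occupancy measure regularization then prevents reward hacking. However, regularization also keeps the policy away from good behavior that the reference policy rarely produces. Their guarantee of near-optimality (Corollary A.1) starts from a reference policy that is already near-optimal.

The natural remedy is to obtain more proxies. For example, a designer training a language model can change the policy, fit a new reward model to its outputs, and repeat. If each round made a fixed amount of progress, logarithmically many rounds would find the best of $N$ responses. If each round could only vouch for a few responses, about $N$ would be needed.

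How many proxies does it actually take? We find that the answer is about $N^{1/3}$. Correlation is a relative guarantee, so a proxy becomes more informative when the true reward varies less under the reference policy. The best strategy is therefore to construct reference policies under which the true reward is almost constant. This is difficult because correlation reveals neither the offset nor the scale of the true reward. We show that the difficulty can be overcome until the correlation falls to about $1/\sqrt{\log N}$, and no further.

Our contributions are the following, with the first two concerning single-state bandits:

1. We determine the number of correlated proxies needed for near-optimality, up to a factor $N^{o(1)}$, for every fixed correlation $r\in(0,1)$.
2. We locate, up to a factor $O(\log\log N)$, the correlation at which this number rises from $N^{1/3+o(1)}$ to nearly $N$. Proxies with the corresponding mean-squared error show no such rise.
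3. We show that the cube-root rate is lost if reference policies must avoid reward hacking, or if correlation is pooled over many states.

## 2 Related Work

**Reward hacking.** We use the definitions of Laidlaw et al. (2025). Liu et al. (2026) sharpen their bound by solving for the worst true reward consistent with a correlated proxy. Viola (2026) bounds decision regret in terms of an evaluator's correlation with true outcomes. These results take the proxy as given, whereas our lower bounds cover every adaptive sequence of reference policies. Our upper bound produces a ranking of actions that is approximately unhackable in the sense of Skalse et al. (2022).

**Retraining reward models.** Iterated reinforcement learning from human feedback (RLHF) was used by Bai et al. (2022), and Gauthier et al. (2026) analyze its dynamics. Aouad et al. (2026) derive scaling laws in the number of preference comparisons under a Gaussian prior. We count proxies and assume no prior.

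**Boosting.** Our oracle is a weak learner for regression. The closest precedents are the correlation boosting of Kalai (2004) and the level-set boosting of Globus-Harris et al. (2023). Those methods use labels to put predictions on a common scale, and they control average error. We must control the error at every action, without labels or a common scale. Lemma A.1 adapts the tree-growing argument of Kearns and Mansour (1999), and Proposition 6.1 adapts level-set boosting.

**Other techniques.** Sorting by wins in a tournament of imprecise comparisons appears in Ajtai et al. (2016). Lemma A.2 needs a version with a different tolerance for each action. Proposition 6.3 is a needle-in-a-haystack argument in the spirit of Du et al. (2020).

## 3 Preliminaries

Except where stated otherwise, we consider an MDP with one state, $N\ge16$ actions, and discount $\gamma=0$. The actions could be $N$ candidate responses to a prompt. A policy $\mu$ is a distribution on $[N]$ and equals its own occupancy measure. Its return under the unknown true reward $R:[N]\to\mathbb R$ is $J(\mu,R)=\mathbb E_\mu R$.

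The initial policy $\pi_0$ is uniform, and $\sigma_R^2=\mathrm{Var}_{\pi_0}R$. Following Laidlaw et al., we use $J(\mu,R)<J(\pi_0,R)$ as the criterion for *reward hacking* and measure regret in units of $\sigma_R$. An action $a$ is *$\epsilon$-optimal* if $R(a)\ge\max R-\epsilon\sigma_R$. Throughout, $r\in(0,1)$, the letters $c,C$ denote positive absolute constants, and

$$n=N/\epsilon^2 .$$

## 4 Defining Proxy Complexity

**Definition 4.1 (Proxy oracle).** A function $g:[N]\to\mathbb R$ is a *valid* proxy for a reference policy $\mu$ if $\mathrm{corr}_\mu(g,R)\ge r$ or $\mathrm{Var}_\mu R=0$. A proxy oracle answers each query $\mu$ with an arbitrary valid proxy.

Expanding the variance shows that $g$ is valid if and only if

$$\mathrm{Var}_\mu(R-\alpha g)\le(1-r^2)\,\mathrm{Var}_\mu R\quad\text{for some }\alpha\ge0. \tag{1}$$

**Definition 4.2 (Proxy complexity).** $T(N,r,\epsilon)$ is the least number of adaptive queries with which a randomized algorithm, given $N,r,\epsilon$, finds an $\epsilon$-optimal action with probability at least $2/3$, for every $R$ and every proxy oracle.

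**Two baselines.** A query supported on two actions compares them correctly, with ties resolved arbitrarily. Thus $N-1$ proxies find the best action.

At the other extreme, query $\pi_0$ once and choose an action $\hat a$ maximizing the answer $g$. Let $a^*$ maximize $R$ and put $e=R-\alpha g$. Then (1) gives

$$R(a^*)-R(\hat a)\le e(a^*)-e(\hat a)\le\sigma_R\sqrt{2(1-r^2)N}. \tag{2}$$

A deterministic policy has $\chi^2$ divergence $N-1$ from $\pi_0$. Up to a constant, (2) is therefore the error term $\sqrt{(1-r^2)\chi^2}$ in Theorem 5.1 of Laidlaw et al. We want to know how quickly more proxies can reduce it.

## 5 Mitigating Reward Hacking with Many Proxies

We begin with limits that apply to every algorithm.

**Theorem 5.1 (Lower bounds).** *Let $\epsilon\ge1$ and $T=T(N,r,\epsilon)$.*

*(a) For every $r\in(0,1)$, we have $T+1\ge c\,\big((1-r^2)\,n\big)^{1/3}$.*

*(b) For $r\le1/30$, we have $T+1\ge c\,r^4\min\big\{n,\ n^{1/3}e^{c/r^2}\big\}$.*

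See Appendix A.2 for the proof. For intuition about (a), let rewards increase linearly from 0 to 1, except for one excellent action. On a window containing a fraction $w$ of the actions, the linear part has variance about $w^2$. The excellent action contributes about $1/(Nw)$. A proxy can ignore that action unless $w\lesssim N^{-1/3}$, so about $N^{1/3}$ windows must be searched.

For (b), we place the excellent action on a short, steep ramp, where much narrower windows are needed. We then show that the oracle can conceal the ramp too. Under any reference policy, a single proxy has correlation $\Omega(1/\sqrt{\log L})$ with all $L$ possible placements of the ramp.

Despite this obstacle, the exponent $1/3$ is attainable.

**Theorem 5.2 (Upper bound).** *For every $r\in(0,1)$ and $0<\epsilon\le\sqrt N$, a deterministic algorithm uses at most*

$$n^{1/3}\exp\!\left(\frac{C\sqrt{\log N}\,\log\log N}{r}\right)$$

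*proxies and ranks all actions so that $R(a)\ge R(b)-\epsilon\sigma_R$ whenever $a$ is ranked above $b$. In particular, its top action is $\epsilon$-optimal.*

See Appendix A.1 for the proof. For fixed $r$ and $T$ up to a small constant multiple of $N^{1/3}$, the two theorems say that the best regret guarantee from $T$ proxies is

$$\sigma_R\sqrt{N/T^3},$$

up to a factor $N^{o(1)}$. Compared with (2), the $\chi^2$ divergence is divided by $T^3$. The theorems also identify how weak the proxies may be.

**Corollary 5.3 (Correlation threshold).** *Let $N\to\infty$, with $r=r(N)$ bounded away from 1. If $r\sqrt{\log N}/\log\log N\to\infty$, then $T(N,r,1)=N^{1/3+o(1)}$. If $r\le c/\sqrt{\log N}$, then $T(N,r,1)=\Omega(N/\log^2N)$.*

The first statement combines Theorems 5.1(a) and 5.2. The second applies Theorem 5.1(b) at $r=c/\sqrt{\log N}$ for small $c$, and uses that decreasing $r$ only admits more oracles.

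**Finding sets of nearly constant reward.** Our algorithm builds a tree of action sets. Each node has $M$ children, whose reward standard deviations are smaller by a factor of order $M$ on average. Most leaves thus have nearly constant reward. However, the oracle could steer the best action into one of the other leaves, so we must certify which leaves are reliable.

**Certifying a scale without observing it.** For each leaf, we query a mixture of all its ancestors, with geometrically growing weights. Suppose the variance at some ancestor is unusually large. Then that ancestor dominates the mixture for at least half of the leaves below it, and their proxies must put an $\Omega(r^2)$ share of their squared norm on it. A proxy can do this at only $O(1/r^2)$ levels. Counting such levels certifies half of the leaves.

## 6 Varying the Requirements on Proxies

Proofs for this section are in Appendix A.3.

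**Correlation vs. mean-squared error.** Laidlaw et al. (Lemma A.8) obtain correlated proxies from regression. Accordingly, call $g$ *accurate* for $\mu$ if

$$\mathbb E_\mu(R-g)^2\le(1-r^2)\,\mathrm{Var}_\mu R.$$

By (1), accurate proxies are valid, and every valid proxy becomes accurate after a suitable shift and scaling.

**Proposition 6.1.** *Suppose that all answers are accurate and $1\le\epsilon\le\sqrt N$. Then a deterministic algorithm finds an $\epsilon$-optimal action with $O\big(r^{-6}n^{1/3}\log^3(N/r)\big)$ proxies. The lower bound in Theorem 5.1(a) still holds.*

At $r=c/\sqrt{\log N}$ and $\epsilon=1$, forgetting each proxy's shift and scale therefore raises the cost from $N^{1/3}$ to $N$, up to logarithmic factors.

**Reference policies that avoid reward hacking.** Our algorithm deliberately queries policies with poor true reward. This is necessary. Call a run *safe* if every query satisfies $J(\mu,R)\ge J(\pi_0,R)$.

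**Theorem 6.2.** *Let $\epsilon\ge1$. Suppose that, for every $R$ and every oracle, a $T$-query algorithm is safe and finds an $\epsilon$-optimal action with probability at least $2/3$. Then $T+1\ge c(1-r^2)n$, even if all answers are accurate. Conversely, a deterministic algorithm that is always safe finds an optimal action with $2N$ valid proxies.*

The lower bound covers any scheme that repeatedly makes a provably non-decreasing update and adopts the result as its next reference policy, including iterated $\chi^2$-regularized optimization.

**Pooled vs. statewise correlation.** Now consider a contextual bandit with $S$ equally likely states and $N$ actions. If each proxy is valid within every state, we can run Theorem 5.2 in all states simultaneously. The number of proxies is unchanged. The regret is at most $\epsilon\sigma_R$, since the average within-state standard deviation is at most $\sigma_R$.

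The original definition only requires correlation over state-action pairs drawn from the occupancy measure. Under this *pooled* condition, Cauchy–Schwarz still gives (2) for the greedy policy. That bound is essentially final.

**Proposition 6.3.** *Let $S$ be even and $T+1\le\frac12e^{S/(3N)}$. For every algorithm using $T$ proxies with pooled correlation at least $r$, there are a true reward and an oracle for which its output policy has regret at least $0.4\,\sigma_R\sqrt{(1-r^2)N}$ with probability at least $1/2$.*

## 7 Conclusion

In a single-state bandit with fixed correlation, $T$ proxies improve the $\chi^2$ error term by a factor of $T^3$ inside the square root, up to subpolynomial factors, until the regret reaches one standard deviation. Obtaining this rate requires reference policies that are worse than the initial policy, and pooled correlation does not suffice to extend it to many states.

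These are worst-case results for unstructured rewards. They count proxies rather than the data used to fit them, and Theorem 5.2 assumes that a valid proxy is available for any requested policy. Its constants are far too large for practical use. Removing its subpolynomial overhead and closing the $\log\log N$ gap in Corollary 5.3 remain open.

# Appendix

## A Proofs

For a nonempty set $B$ of actions, let $m(B)$ and $\sigma(B)$ be the mean and standard deviation of $R$ under the uniform policy on $B$. To *query $B$* is to query that policy. Define

$$V(B)=|B|\,\sigma(B)^2=\min_z\sum_{a\in B}(R(a)-z)^2 .$$

Then $V(B)\le N\sigma_R^2$, and any two rewards in $B$ differ by at most $\sqrt{2V(B)}$.

### A.1 Proof of Theorem 5.2

Call $B$ *flat* if $V(B)\le\epsilon^2\sigma_R^2/8$. Rewards in a flat set differ by at most $\epsilon\sigma_R/2$. Given a partition of $[N]$ into $K$ flat sets, we merge sort one representative from each using $O(K\log N)$ two-action queries. Ranking the sets in this order gives the required ranking. It remains to construct such a partition.

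#### A.1.1 Splitting a Set

**Lemma A.1.** *There is an integer $2\le q=O(r^{-1}\log(N/r))$ such that, for all $B$ and $d\ge1$, at most $q^d$ queries partition $B$ into at most $q^d$ pieces $P$ with*

$$\sum_PV(P)\le(1-r^2/4)^d\,V(B).$$

*Proof.* Query $B$. If the answer $g$ is constant on $B$, then $V(B)=0$ and we keep $B$ whole. Otherwise standardize $g$ on $B$, so that $|g|\le\sqrt N$. Round it toward zero to the grid

$$\{0\}\cup\{\pm(r/4)(1+r/4)^k:k\ge0\}.$$

The result $\hat g$ takes at most $q$ values. In $L^2$ of the uniform policy on $B$, it satisfies $\|\hat g\|\le1$ and $\|g-\hat g\|\le r/2$. Hence $\langle\hat g,R-m(B)\rangle\ge r\sigma(B)/2$.

It follows that the projection of $R-m(B)$ onto the functions constant on level sets of $\hat g$ has norm at least $r\sigma(B)/2$. By Pythagoras, these level sets satisfy the claim for $d=1$. Recursing to depth $d$ takes at most $1+q+\dots+q^{d-1}\le q^d$ queries. ∎

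This produces too many pieces. The next lemma regroups them at the right rate.

**Lemma A.2.** *Let $M\ge2$ and $w\ge1$ be integers, let $|B|=3Mw$, and put $d=\lceil4r^{-2}\log(81M^3/r^2)\rceil$. With at most $q^{2d}$ queries, we can find disjoint sets $B^1,\dots,B^M\subset B$ of size $w$ such that*

$$\sum_{i=1}^M\sigma(B^i)\le12\,\sigma(B)\qquad\text{and}\qquad|m(B^i)-m(B)|\le5\,\sigma(B)\ \text{ for all }i. \tag{3}$$

*Proof.* Apply Lemma A.1. For each pair of pieces $P,Q$, query the equal mixture of their uniform policies. Declare that every action in the piece with larger mean proxy *beats* every action in the other. Resolve ties and pairs within a piece by a fixed rule. Order $B$ by increasing number of wins, and cut the middle third into $M$ consecutive sets of size $w$. This uses at most $q^d+\binom{q^d}{2}\le q^{2d}$ queries.

Write $\sigma=\sigma(B)$. The claim is trivial if $\sigma=0$, so assume $\sigma>0$ and put $\delta=\sigma/M$. For $a$ in a piece $P$, define

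$$e_a=|R(a)-m(P)|+2\sigma(P)/r .$$

By the choice of $d$,

$$\sum_{a\in B}e_a^2\le\frac9{r^2}\sum_PV(P)\le\frac{|B|\sigma^2}{9M^3}=\frac{w\delta^2}{3}. \tag{4}$$

Call $a$ *good* if $e_a\le\delta$. The number $\beta$ of other actions is at most $w/3$.

**Step 1: if $R(a)-R(b)>e_a+e_b$, then $a$ beats $b$.** Let $a\in P$ and $b\in Q$. The hypothesis gives

$$D:=m(P)-m(Q)>2(\sigma(P)+\sigma(Q))/r,$$

so $P\ne Q$. Suppose the mean of the answer $g$ on $P$ is at most its mean on $Q$. Then $R-\alpha g$ has variance at least $D^2/4$ under the mixture, for every $\alpha\ge0$. By (1),

$$\frac{D^2}4\le(1-r^2)\left(\frac{D^2}4+\frac{\sigma(P)^2+\sigma(Q)^2}2\right).$$

This implies $r^2D^2\le2(\sigma(P)^2+\sigma(Q)^2)$, a contradiction.

**Step 2: positions approximate ranks.** Let $y_1\le\dots\le y_{|B|}$ be the sorted rewards in $B$. We claim that the action $a$ in position $p$, where $w<p\le|B|-w$, satisfies

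$$y_{p-w}-e_a-3\delta\le R(a)\le y_{p+w}+e_a+3\delta. \tag{5}$$

Suppose the upper bound fails. Let $G$ consist of the good actions among the $p+w$ with lowest reward. Let $H\supseteq G$ consist of all good actions with reward at most $y_{p+w}+2\delta$. By Step 1, $a$ beats all of $H$, while no $b\in G$ beats a good action outside $H$.

If $b\in G$ loses to at least $\beta$ members of $G$, it therefore has at most $(|H|-1-\beta)+\beta<|H|$ wins, and precedes $a$. At most $2\beta$ members of $G$ have fewer than $\beta$ losses within $G$, because any $k$ actions have $k(k-1)/2$ losses among themselves. So at least $|G|-2\beta\ge p+w-3\beta\ge p$ actions precede $a$, a contradiction. The lower bound follows by negating rewards and reversing the tournament.

**Step 3: summing over the sets.** Consider the set in positions $(k-1)w+1,\dots,kw$, where $M<k\le2M$. By (5), each of its actions $a$ has reward within $e_a+3\delta$ of the interval

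$$I_k=[\,y_{(k-2)w+1},\ y_{(k+1)w}\,].$$

By (4), its standard deviation is at most $|I_k|/2+4\delta$, and its mean is within $4\delta$ of $I_k$.

At least $(M-1)w\ge|B|/6$ rewards lie at or below all these intervals, and at least that many lie at or above them. By Chebyshev's inequality, the intervals lie within $\sqrt6\,\sigma$ of $m(B)$. Each gap $y_{i+1}-y_i$ is counted in at most three of their lengths. The standard deviations thus sum to at most $3\sqrt6\,\sigma+4M\delta\le12\sigma$. Each mean is within $\sqrt6\,\sigma+4\delta\le5\sigma$ of $m(B)$. ∎

#### A.1.2 Certifying Leaves

**Lemma A.3.** *Let $A=700/r$ and $M\ge A^2$. Consider a complete $M$-ary tree of action sets, of depth $h$ and with root $B_0$, in which every internal node satisfies (3). With one query per leaf, we can select at least half of the leaves so that every selected leaf $B$ satisfies*

$$\sigma(B)\le M^{800/r^2}\,(A^2/M)^h\,\sigma(B_0). \tag{6}$$

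*Proof.* Put $\lambda=M/A\ge A$. For a leaf with path $B_0\supset\dots\supset B_h$, query the mixture of the uniform policies on the sets $B_k$, with weights proportional to $\lambda^{2k}$. Write $\mathbb E_k$ for the average over $B_k$. Shift and positively scale the answer $g$ so that

$$\sum_k\lambda^{2k}\mathbb E_kg=0\quad\text{and}\quad\sum_k\Gamma_k^2=1,\qquad\text{where }\Gamma_k=\lambda^k(\mathbb E_kg^2)^{1/2}.$$

The leaf *marks* $B_k$ if $\Gamma_k\ge r/14$. If $g$ is constant on $B_0$, it marks nothing. A node is *flagged* if at least half of the leaves in its subtree mark it. Select the leaves whose paths contain at most $800/r^2$ flagged nodes.

**Step 1: at least half of the leaves are selected.** Each leaf marks at most $196/r^2$ nodes. For a uniformly random leaf,

$$\sum_k\Pr(B_k\text{ is flagged})\le2\sum_k\Pr(\text{the leaf marks }B_k)\le392/r^2 .$$

Markov's inequality gives the claim.

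**Step 2: nodes with unusually large variance are flagged.** Along a path, put

$$X_k=\lambda^k\sigma(B_k),\qquad Y_k=X_k/A^k.$$

Call $B_l$ a *record* if $Y_l>0$ and $Y_l\ge Y_k$ for all $k<l$. We show that every record is flagged.

For a record, $\sum_{k<l}X_k\le X_l/(A-1)$. Choose a uniformly random leaf in its subtree. By (3), $\mathbb E[X_{k+1}\mid B_k]\le(12/A)X_k$ for $k\ge l$. So with probability at least $1/2$, we have $\sum_{k>l}X_k\le24X_l/(A-12)$, and consequently

$$\sum_{k\ne l}X_k\le\frac{26}AX_l. \tag{7}$$

It suffices to show that every leaf satisfying (7) marks $B_l$. Put $z=m(B_h)$ and $F_k=\lambda^k(\mathbb E_k(R-z)^2)^{1/2}$. The bound on means in (3) gives

$$F_k\le\lambda^k\big(\sigma(B_k)+|m(B_k)-z|\big)\le6\sum_{i\ge k}\lambda^{k-i}X_i .$$

Using (7), we obtain $F_l\le7X_l$ and

$$\sum_{k\ne l}F_k\le12\sum_{i\ne l}X_i+\frac{12X_l}\lambda\le\frac{324}AX_l\le\frac r2X_l .$$

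For every constant $z'$, we have $\sum_k\lambda^{2k}\mathbb E_k(R-z')^2\ge X_l^2>0$. Validity of $g$, followed by Cauchy–Schwarz on each level, now gives

$$rX_l\le\sum_k\lambda^{2k}\mathbb E_k[g\,(R-z)]\le\sum_k\Gamma_kF_k\le7\Gamma_lX_l+\frac r2X_l .$$

Hence $\Gamma_l\ge r/14$, as required.

**Step 3: selected leaves satisfy (6).** The running maximum of $Y_k$ increases only at records. Each increase is by a factor of at most $M$, since (3) gives $Y_{k+1}\le(12M/A^2)Y_k$. A selected path has at most $800/r^2$ records by Step 2. Thus $Y_h\le M^{800/r^2}Y_0$, which is (6). ∎

#### A.1.3 The Algorithm

Write $\ell=\log N$. If $r<\log\ell/\sqrt\ell$ or $\epsilon<1/N$, the stated budget suffices to merge sort all actions. Assume otherwise, so that $1\le n\le N^3$. Set $M=\lceil A^4e^{r\sqrt\ell}\rceil$, and let $h$ be the least positive integer with

$$(M^3/A^4)^h\ge8n\,M^{1600/r^2}. \tag{8}$$

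Start with $U=[N]$ and repeat the following pass while $|U|\ge(3M)^h$:

1. Choose $B_0\subseteq U$ whose size is the largest possible multiple of $(3M)^h$.
2. Build a tree of depth $h$ with root $B_0$, using Lemma A.2.
3. Select leaves using Lemma A.3, add them to the partition, and remove their actions from $U$.

Finally, add the remaining actions as singletons.

**Correctness.** Each leaf has size $|B_0|/(3M)^h$. By (6) and (8), a selected leaf satisfies

$$V(B)\le M^{1600/r^2}(A^4/M^3)^h\,V(B_0)\le\frac{N\sigma_R^2}{8n}=\frac{\epsilon^2\sigma_R^2}8 .$$

Thus every set in the partition is flat.

**Cost.** Each pass removes at least $|B_0|/(2\cdot3^h)\ge|U|/(4\cdot3^h)$ actions, so there are $O(3^h\ell)$ passes. Each uses at most $2M^hq^{2d}$ queries. The partition has $O((3M)^h\ell)$ sets. Including the final sort, the total is

$$O\big((3M)^hq^{2d}\ell^2\big).$$

Our assumption on $r$ gives $\log A,\log q=O(\log\ell)$ and $\log M=\Theta(r\sqrt\ell)$. Hence $d=O(\sqrt\ell/r)$. Since $M^3/A^4\ge M^2$, we also have $h=O(r^{-2}+\ell/\log M)=O(\sqrt\ell/r)$. Minimality of $h$ gives

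$$M^{3h}\le8n\,A^{4h}M^{3+1600/r^2}.$$

Therefore each of $M^h/n^{1/3}$, $3^h$, $q^{2d}$, and $\ell^2$ is at most $\exp(O(\sqrt\ell\log\ell/r))$. ∎

### A.2 Proof of Theorem 5.1

We may assume $n\ge25$, since the bounds are otherwise trivial for small $c$. Put $u(a)=a/N$ and $\Delta=5\epsilon$. Each hard instance $R^j$ is a function with values in $[0,2]$ plus $\Delta\mathbb 1_{\{j\}}$. Its standard deviation is at most $1+\Delta/\sqrt N\le2$. Every action other than $j$ has regret at least $\Delta-2\ge3\epsilon$. So the algorithm succeeds only if it outputs $j$.

**Lemma A.4.** *Suppose that each query $\mu$ has a default answer that is valid for $R^j$ unless $j$ belongs to a set of at most $k$ exposed actions, where $k\ge1$. Then $T+1\ge2N/(3k)$.*

*Proof.* Let the oracle for $R^j$ answer $R^j$ if $j$ is exposed, and give the default otherwise. Fix the algorithm's randomness and run it on default answers for at most $T$ queries. At most $Tk$ actions are exposed. For every other $j$, the true run equals this run, whose output is correct for at most one $j$. The success probability for uniformly random $j$ is therefore at most $(Tk+1)/N$. ∎

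**Lemma A.5.** *Suppose the values of $\phi$ on a set $I$ are pairwise at least $s>0$ apart. For any $\mu$ and $\theta>0$, at most $1+(16/(\theta s^2))^{1/3}$ actions $j\in I$ satisfy $\mu(j)>\theta\,\mathrm{Var}_\mu\phi$.*

*Proof.* Suppose $k\ge2$ actions do, so that $\mathrm{Var}_\mu\phi>0$. The squared distances of their values from any point sum to at least $s^2(k^3-k)/12\ge s^2k^3/16$. Hence $\mathrm{Var}_\mu\phi\ge\theta\,\mathrm{Var}_\mu\phi\cdot s^2k^3/16$. ∎

#### A.2.1 Part (a)

Let $R^j=u+\Delta\mathbb 1_{\{j\}}$, with default answer $u$. Put $\theta=(1-r^2)/(4\Delta^2)$, and call $j$ exposed if $\mu(j)>\theta\,\mathrm{Var}_\mu u$. For unexposed $j$, the triangle inequality gives $\mathrm{Var}_\mu R^j\ge\frac14\mathrm{Var}_\mu u$. Therefore

$$\mathbb E_\mu(R^j-u)^2=\Delta^2\mu(j)\le(1-r^2)\,\mathrm{Var}_\mu R^j .$$

So the default is accurate, and in particular valid. Lemma A.5 with $s=1/N$ bounds the number of exposed actions by $C(N^2/\theta)^{1/3}$. Lemma A.4 gives $T+1\ge c(N\theta)^{1/3}$, as claimed. ∎

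#### A.2.2 Part (b)

Let $t=\lfloor1/(500r^2)\rfloor\ge1$ and $L=2^{t-1}$. For $b=1,\dots,L$, define a block, a ramp, and a reward by

$$I_b=\{a:b-1<Lu(a)\le b\},\qquad\psi_b=\min\{1,\max\{0,Lu-b+1\}\},\qquad\phi_b=u+\psi_b .$$

Blocks may be empty. For $j\in I_b$, let $R^j=\phi_b+\Delta\mathbb 1_{\{j\}}$.

Fix a query $\mu$; all moments below are under $\mu$. Every answer is valid for a point mass, so assume $\tau^2:=\mathrm{Var}\,u>0$. The functions $u,\psi_b,\phi_b$ are nondecreasing, so all their pairwise covariances are nonnegative.

**Step 1: grouping the ramps.** Let $I_{b_0}$ contain a median of $\mu$. Since $\psi_b$ is an $L$-Lipschitz function of $u$, we have $\mathrm{Var}\,\psi_b\le L^2\tau^2$. Define the *level* of $b$ as the least $k\in\{0,\dots,t-1\}$ with $\mathrm{Var}\,\psi_b\le4^k\tau^2$. Put $b_0$ in its own class, and classify the other indices by their level and their side of $b_0$. There are at most $3t$ classes.

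We claim that $\mathrm{corr}(\phi_b,\phi_{b'})\ge1/18$ within a class. At level 0, the covariance is at least $\tau^2$ and both standard deviations are at most $2\tau$.

At level $k\ge1$, suppose $b_0<b<b'$. Then $\psi_b\psi_{b'}=\psi_{b'}$, and $\psi_b$ vanishes with probability at least $1/2$. Hence

$$\mathrm{Cov}(\phi_b,\phi_{b'})\ge\mathrm{Cov}(\psi_b,\psi_{b'})=(1-\mathbb E\psi_b)\,\mathbb E\psi_{b'}\ge\tfrac12\mathrm{Var}\,\psi_{b'}\ge4^k\tau^2/8 .$$

Both standard deviations are at most $\frac32\,2^k\tau$, which gives the claim. For classes to the left of $b_0$, apply the same argument to $1-\psi_b$ with the order reversed.

**Step 2: one proxy for all ramps.** Let $v_b$ be the standardization of $\phi_b$ in $L^2(\mu)$. The default answer $g$ is the point of least norm in the convex hull of the $v_b$. Write $g$ as a convex combination, and let $W_i$ be its total weight on class $i$. By Step 1,

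$$\|g\|^2\ge\frac1{18}\sum_iW_i^2\ge\frac1{54t}\ge9r^2 .$$

Minimality gives $\langle g,v_b\rangle\ge\|g\|^2$. So $\mathrm{corr}(g,\phi_b)\ge\|g\|\ge3r$ for every $b$.

Put $\theta=r^2/\Delta^2$, and call $j\in I_b$ exposed if $\mu(j)>\theta\,\mathrm{Var}\,\phi_b$. For unexposed $j$, the standard deviation of $\Delta\mathbb 1_{\{j\}}$ is at most $r$ times that of $\phi_b$. Thus

$$\mathrm{corr}(g,R^j)\ge\frac{3r-r}{1+r}\ge r .$$

**Step 3: counting exposed actions.** The values of $\phi_b$ on $I_b$ are at least $L/N$ apart. By Lemma A.5, a block contains at most $1+(16N^2/(\theta L^2))^{1/3}$ exposed actions.

Consider a class of level $k$ to the right of $b_0$, with smallest index $b$. Its other blocks lie in $\{\psi_b=1\}$. Since $\psi_b$ vanishes with probability at least $1/2$, Cauchy–Schwarz gives

$$\mu(\psi_b=1)\le\mathbb E\psi_b^2\le2\,\mathrm{Var}\,\psi_b\le2\cdot4^k\tau^2 .$$

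Every $b'$ in the class has $\mathrm{Var}\,\phi_{b'}\ge4^{k-1}\tau^2$. So the other blocks together contain at most $8/\theta$ exposed actions. Classes to the left are symmetric. In total, the number of exposed actions is at most

$$3t\left(1+\frac8\theta+\Big(\frac{16N^2}{\theta L^2}\Big)^{1/3}\right)\le\frac{CN}{r^4}\left(\frac1n+\frac1{n^{1/3}L^{2/3}}\right).$$

Since $L\ge\frac14\,2^{1/(500r^2)}$, Lemma A.4 completes the proof. ∎

### A.3 Proofs for Section 6

#### A.3.1 Proof of Proposition 6.1

The oracle in Appendix A.2.1 is accurate, which proves the lower bound. For the upper bound, we again construct a partition into flat sets. By the triangle inequality, an accurate answer satisfies

$$\tfrac{r^2}2\,\mathrm{sd}_\mu R\le\mathrm{sd}_\mu g\le2\,\mathrm{sd}_\mu R. \tag{9}$$

Query $\pi_0$, and let $z$ and $s$ be the mean and standard deviation of the answer. If $s=0$, all actions are optimal. Otherwise choose units in the analysis so that $\sigma_R=1$. Then $r^2/2\le s\le2$ and $\|R-z\|_2\le\sqrt{2N}$ in the Euclidean norm.

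Let $K=\lceil C_1r^{-4}n^{1/3}\rceil$ for a large constant $C_1$. For a function $f$, let $\hat f$ be its rounding toward $z$ on the grid

$$\{z\}\cup\{z\pm(s/K)(1+1/K)^k:k\ge0\}.$$

Then $|f-\hat f|\le(s+|f-z|)/K$.

Let $U$ be the set of unassigned actions, with $|U|\ge K$. Start from $f=z$ on $U$. Repeatedly query every level set of $\hat f$ in $U$, and replace $f$ on that set by the answer. By accuracy, the Euclidean error $E=\|f-R\|_2$ on $U$ changes to

$$E'\le\sqrt{1-r^2}\,\|\hat f-R\|_2\le\sqrt{1-r^2}\left(E+\frac{E+4\sqrt N}K\right)\le\Big(1-\frac{r^2}4\Big)E+\frac{4\sqrt N}K .$$

Thus $E\le\sqrt{2N}$ throughout, so $\hat f$ always has $O(K\log(N/r))$ level sets. After $O(r^{-2}\log(N/r))$ updates, the level sets satisfy $\sum_BV(B)=O(N/(r^4K^2))$.

Cut them into chunks of size at most $\lceil|U|/K\rceil$. This adds at most $K$ sets and does not increase the sum. Query each chunk $B$, and accept it if its answer satisfies

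$$|B|\,\mathrm{Var}_B\,g\le r^4\epsilon^2s^2/128 .$$

By (9), accepted chunks are flat, while rejected chunks have $V(B)\ge r^8\epsilon^2/2048$. The number rejected is $O(n/(r^{12}K^2))$, which is at most $K/4$ for large $C_1$. So the accepted chunks cover at least half of $U$.

After $O(\log N)$ repetitions, fewer than $K$ actions remain. Make them singletons and sort representatives as in Appendix A.1. The total cost is $O(Kr^{-2}\log^3(N/r))$. ∎

#### A.3.2 Proof of Theorem 6.2

**Lower bound.** Assume $n\ge25$, and use the instances, oracle, and $\theta$ of Appendix A.2.1. Draw $j$ uniformly from $H=\{a:a\le N/4\}$, which has at least $N/5$ elements. Note that $J(\pi_0,R^j)>1/2$.

Call a query *low* if $J(\mu,u)\le3/8$. Any other query has $\mathrm{Var}_\mu u\ge\mu(H)/64$, so it exposes at most $64/\theta$ actions of $H$. A low query is safe for $R^j$ only if $\Delta\mu(j)>1/8$. This holds for at most $8\Delta\le64/\theta$ actions $j$.

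Fix the algorithm's randomness, and run it on default answers until it makes a low query or stops. If $j$ was not exposed earlier, the true run reaches the same point. Safe success then requires either that the low query is safe or that the output is $j$. So at most $64(T+1)/\theta$ values of $j$ give safe success. Averaging gives $64(T+1)/\theta\ge2N/15$, as required.

**Upper bound.** Start at $\mu=\pi_0$ and query $\mu$. If the answer $g$ is constant on the support of $\mu$, then so is $R$, and we choose any action $b$ in that support. Otherwise standardize $g$ under $\mu$, let $-\kappa<0$ be its minimum on the support, and repeat with

$$\mu'(a)=\mu(a)\big(1+g(a)/\kappa\big).$$

Each update shrinks the support and increases the return by $\mathrm{Cov}_\mu(g,R)/\kappa\ge0$. If $\sigma_R>0$, the first update has $\kappa\le\sqrt N$ and gains at least $r\sigma_R/\sqrt N$. So within $N$ safe queries we obtain an action $b$ with

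$$R(b)\ge J(\pi_0,R)+r\sigma_R/\sqrt N .$$

The range of $R$ is at most $\sqrt{2N}\sigma_R$. A query with mass $r/(2N)$ on another action $a$ and the remaining mass on $b$ is therefore safe. Make this query for each $a$ in turn, replacing $b$ by $a$ whenever $g(a)>g(b)$. The reward of $b$ never decreases, and after $N-1$ comparisons it is optimal. ∎

#### A.3.3 Proof of Proposition 6.3

Draw $j_1,\dots,j_S$ independently and uniformly from $[N]$. Let

$$g(s,a)=(-1)^s,\qquad R(s,a)=g(s,a)+\Delta\mathbb 1\{a=j_s\},\qquad\Delta^2=(1-r^2)N/2 .$$

For a policy $\pi$, put $p(\pi)=\frac1S\sum_s\pi(j_s\mid s)$. The function $g$ has unit variance under every occupancy measure. If $p(\pi)\le2/N$, then $\mathrm{Var}_{\mu_\pi}(g-R)\le1-r^2$. So $g$ is valid, by (1) with the roles of $g$ and $R$ exchanged. Let the oracle answer $g$ in this case and $R$ otherwise.

Fix the algorithm's randomness and run it with every answer equal to $g$. Its queries and output form at most $T+1$ policies that do not depend on the $j_s$. For each, $Sp(\pi)$ is a sum of independent $[0,1]$ variables with total mean $S/N$. The Chernoff bound gives

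$$\Pr\big(p(\pi)>2/N\big)\le e^{-S/(3N)} .$$

With probability at least $1/2$, all these policies have $p(\pi)\le2/N$. The true run then equals this run, and its regret is at least $\Delta(1-2/N)\ge3\Delta/4$. Since $\sigma_R^2\le1+\Delta^2/N\le3/2$, this is at least $0.4\,\sigma_R\sqrt{(1-r^2)N}$. Averaging gives a fixed choice of $j_1,\dots,j_S$ with the same guarantee. ∎
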